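# The Limits of Morse Clustering: A Square-Root Law for Connected-Richness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strazzeri and Sánchez-García showed that Morse Clustering escapes Kleinberg's impossibility theorem once Consistency is weakened to Monotonic Consistency. On a complete graph, one fixed labelling of the vertices is enough. On other graphs, they reach every connected partition only by letting the labelling depend on the partition. We determine how much of this dependence is unavoidable. For graphs with $n$ vertices, the worst-case number of vertex preorders that Morse Clustering needs is $(\Theta(\sqrt n))^n$, which is $\sqrt{n!}$ up to a factor exponential in $n$. For maximum degree $\Delta\le\sqrt n$ it is $(\Theta(\Delta))^n$, so the preorder must carry all but $O(1)$ bits per vertex of the output. For the random graph $G(n,p)$ with $(\log n)^3/n\le p\le1/2$ it is $(\Theta(\log(1+np^2)/p))^n$. We also show that Scale Invariance, Connected-Richness and Monotonic Consistency are compatible on every connected graph except the paths with one or two edges.

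## Introduction

A *clustering algorithm* turns pairwise dissimilarities between objects into a partition of those objects. There is no agreed definition of a correct output, so one way to assess such algorithms is through general properties, or *axioms*. Kleinberg [1] proved that three of these are incompatible. Scale Invariance asks that the unit of distance be irrelevant. Richness asks that every partition be a possible output. Consistency asks that tightening the clusters and moving them apart should not change the output.

Strazzeri and Sánchez-García [2] removed the conflict by replacing Consistency with *Monotonic Consistency*, in which a single expansive map governs all changes of distance. Their witness, *Morse Clustering*, orders the vertices, lets each vertex flow along its shortest edge if that edge goes uphill, and returns the basins of the flow.

They also considered distances supported on a fixed graph $G$. Here the natural form of Richness is *Connected-Richness*: every partition into connected subgraphs should be a possible output. Their impossibility theorem for graphs uses this axiom. Their possibility theorem uses the weaker *Morse-Richness*, which only asks for the partitions compatible with a chosen vertex order. As they point out, Connected-Richness is recovered if the order is allowed to vary with the partition.

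In this article, we ask how far that possibility theorem can be improved. Could one well-chosen order do, or a short list of them? We write $\mu(G)$ for the least number of vertex preorders with which Morse Clustering can produce every connected partition of $G$. We place no restriction on the edge preorders, or on how either preorder is computed from the data.

The answer is that very many are needed. The largest value of $\mu(G)$ on $n$ vertices is $n^{n/2}$, up to a factor exponential in $n$. Large values are also typical. For $(\log n)^3/n\le p\le 1/2$, the random graph satisfies, with high probability,
$$\mu(G(n,p))^{1/n}=\Theta\!\left(\frac{\log(1+np^2)}{p}\right).$$
The obstruction comes from partitions into long induced paths. There are many of them, and two of them are rarely compatible with the same order.

*Related work.* Other ways around Kleinberg's theorem modify Consistency differently [3, 4], or return a hierarchy instead of a partition [5, 6]. Axioms for graph clustering are studied in [7], for quality functions, and in [8], for unweighted graphs. Clustering by uphill flow on a graph goes back at least to [9]. The recent Graph Max Shift algorithm is an instance of Morse Clustering, as its authors observe [10]. That a fixed order excludes some partitions is already noted in [2], but we know of no earlier estimate of the number of orders required.

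The closest combinatorial work concerns increasing spanning forests [11, 12]. Their generating function agrees with the chromatic polynomial, up to signs, exactly for perfect elimination orderings. Our description of the case $\mu(G)=1$ is an easy relative of that fact and rests on the classical characterisation of chordal graphs [13]. The probabilistic tools we use, including counting by a random greedy procedure, are standard; see [14] for background.

*Overview of results.* We first find the graphs on which Scale Invariance, Connected-Richness and Monotonic Consistency are compatible. On these graphs, $\mu(G)$ is exactly the number of vertex preorders that a Morse algorithm needs to satisfy them (Section 1.3, Theorem 5). Among graphs without vertices of degree one, a single preorder is enough precisely for the chordal ones (Section 1.4, Theorem 7). Our main result is the lower bound for random graphs (Section 2, Theorem 12). In Section 3 we match it with an upper bound (Theorem 14) and deduce the worst case for every number of vertices and maximum degree (Theorem 15, Corollary 16).

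## 1. Connected-Richness and Morse Clustering

In this section, we recall the setting of [2], define $\mu(G)$, and relate it to the clustering axioms. Throughout, $G=(V,E)$ is a finite simple graph with $n$ vertices, and logarithms are natural.

### 1.1. Axioms for graph clustering

A *distance* on $G$ is a function $d\colon E\to(0,\infty)$, called a pseudo-distance on $G$ in [2]. A *graph clustering algorithm* is a map $F$ from distances on $G$ to partitions of $V$.

A partition $\mathcal P$ is *connected* if each cluster induces a connected subgraph. An edge is *inner* if its ends lie in the same cluster, and *outer* otherwise. A connected partition is determined by its inner edges. The *trivial* partitions are $\{V\}$ and the partition into singletons.

A continuous map $\eta\colon[0,\infty)\to[0,\infty)$ with $\eta(0)=0$ is *expansive* if $\eta(y)-\eta(x)\ge y-x$ whenever $y\ge x$. Such a map is a strictly increasing bijection with $\eta^{-1}(x)\le x\le\eta(x)$. A *$\mathcal P$-monotonic transformation* of $d$ applies $\eta^{-1}$ to the lengths of the inner edges and $\eta$ to those of the outer edges, for some expansive $\eta$. The axioms are:

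- **Scale Invariance**: $F(\alpha d)=F(d)$ for all $d$ and all $\alpha>0$;
- **Connected-Richness**: every connected partition equals $F(d)$ for some $d$;
- **Monotonic Consistency**: every $F(d)$-monotonic transformation $d'$ of $d$ has $F(d')=F(d)$.

### 1.2. The Morse covering number

Fix a preorder $\preceq$ on the vertices and a preorder on the directed edges. The edge $(v,w)$ is *ascending* if $v\prec w$, that is, $v\preceq w$ and $w\not\preceq v$. The *Morse flow* sends $v$ to $w$ if $(v,w)$ is ascending and is the unique maximum among the edges leaving $v$. Otherwise it fixes $v$.

The *Morse partition* consists of the basins of the fixed vertices. Each basin is spanned by a tree of flow edges directed towards its fixed vertex [2, Section 2.2]. A *labelling* is a total order on $V$. The algorithm `SiR-Morse` of [2] uses a fixed labelling and ranks shorter edges higher.

**Definition 1.** A vertex preorder *realises* $\mathcal P$ if, together with some edge preorder, it has Morse partition $\mathcal P$. Following [2], $\mathcal P$ is *compatible* with a vertex preorder if each cluster has a rooted spanning tree in $G$ whose edges, directed towards the root, are ascending.

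**Lemma 2.** *For a partition $\mathcal P$ and a vertex preorder $\preceq$, the following are equivalent:*

*(i) $\preceq$ realises $\mathcal P$;*

*(ii) $\mathcal P$ is compatible with $\preceq$, and no vertex of degree one that forms a cluster by itself lies strictly below its neighbour;*

*(iii) $\preceq$ realises $\mathcal P$ with the `SiR-Morse` edge preorder of some distance.*

**Proof.** Assume (i). The flow trees show compatibility. The only edge at a vertex of degree one is always the unique maximum, so the flow uses it whenever it is ascending. This gives (ii).

Assume (ii), and choose the rooted trees. As in [2, Section 3.3], give the edge from $v$ to its parent a length equal to the depth of $v$, and give all other edges length $n$. At a vertex other than a root, the parent edge is the unique shortest edge, and it is ascending. At a root with children, the shortest edges lead to children, so the root is fixed. At a root without children, all edges have the same length. Such a root is fixed by the tie if it has at least two edges, and by (ii) if it has one. This gives (iii), which clearly implies (i). ∎

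**Remark 3.** The proviso on degree one is absent from the statement of Morse-Richness in [2], but it is needed there too. If $G$ is a single edge, both partitions are compatible with any labelling, yet a scale-invariant algorithm returns only one of them.

**Example 1.** (Depth functions) Let $\mathcal P$ be connected, and choose a root in each cluster. Let $h(v)$ be the number of edges in a shortest path from $v$ to its root inside its cluster. We call $h$ a *depth function* of $\mathcal P$. Each vertex $v$ other than a root has a neighbour of depth $h(v)-1$ in its cluster, and we choose one as its *parent*. Put $v\preceq w$ if $h(v)\ge h(w)$. Parent edges are ascending, and no root lies strictly below any vertex. By Lemma 2, this preorder realises $\mathcal P$.

**Definition 4.** The *Morse covering number* $\mu(G)$ is the least size of a family of vertex preorders such that every connected partition of $G$ is realised by some member.

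By Lemma 2, this is also the number of vertex preorders that must be made available to `SiR-Morse` for it to reach every connected partition.

### 1.3. A possibility theorem for Connected-Richness

By a *Morse algorithm* we mean any rule that assigns a vertex preorder and an edge preorder to each distance, and returns their Morse partition.

**Theorem 5.** *Let $G$ be a connected graph with at least one edge. Scale Invariance, Connected-Richness and Monotonic Consistency are compatible on $G$ if and only if $|E|\ge3$. In that case, the least number of distinct vertex preorders used by a Morse algorithm satisfying them is $\mu(G)$.*

**Proof.** By the *ranking* of $d$ we mean the ordering of the edges by length, ties included.

(**Possibility**) Let $|E|\ge3$, and define $F(d)$ as follows.

1. If $d$ is constant, return the singletons.
2. If $d$ takes exactly two values, and the shorter edges are precisely the inner edges of a connected partition, return that partition.
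3. Otherwise, return $\{V\}$.

The output depends only on the ranking, so $F$ is scale-invariant. In each case, every inner edge of $F(d)$ is shorter than every outer edge (vacuously in cases 1 and 3). Hence an $F(d)$-monotonic transformation preserves the ranking, and Monotonic Consistency holds.

A non-trivial connected partition has both inner and outer edges, and is returned when these have lengths 1 and 2 respectively. A constant distance gives the singletons, and a distance with three values gives $\{V\}$.

(**Number of preorders**) A Connected-Rich Morse algorithm uses at least $\mu(G)$ vertex preorders, by definition. Conversely, every output of $F$ is connected, so it is the Morse partition of some edge preorder and some member of a fixed family of $\mu(G)$ vertex preorders.

(**Impossibility**) If $|E|=1$, all distances are proportional, but there are two connected partitions. Now let $E=\{e,f\}$, and suppose that $F$ satisfies the three axioms.

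We claim that if $F(d)$ is trivial and $d'$ has the same ranking as $d$, then $F(d')=F(d)$. Write $d'=\varphi\circ d$, where $\varphi$ is an increasing bijection of $[0,\infty)$ with finitely many linear pieces. For large $c$, both $x\mapsto c\varphi(x)$ and $x\mapsto\varphi^{-1}(cx)$ are expansive. If all edges are outer, the first transforms $d$ into $cd'$. If all are inner, the second transforms $d$ into $d'/c$. Scale Invariance gives the claim.

The partition whose only inner edge is $e$ is returned for some $d$. Applying $\eta(x)=cx$ with $c$ large, we may assume $d(e)<d(f)$. By the claim, no distance with this ranking gives a trivial partition. The same holds for the ranking $d(f)<d(e)$. Both trivial partitions must therefore come from constant distances, contradicting Scale Invariance. ∎

The algorithm in this proof only serves to cover all graphs at once. Appendix A gives a more natural one for graphs of minimum degree at least two.

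### 1.4. When one labelling is enough

All our lower bounds start from the following observation.

**Lemma 6.** *(i) There is a family of at most $\mu(G)$ labellings such that every connected partition is compatible with one of them.*

*(ii) If a partition is compatible with a labelling and one of its clusters induces a path, then the labels along that path first increase and then decrease. Either stretch may be empty.*

**Proof.** (i) Extend the strict part of each preorder in an optimal family to a total order. Ascending edges remain ascending. (ii) A path is its only spanning tree, so the labels increase towards the root from both ends. ∎

A graph is *chordal* if it has no induced cycle of length at least four. Equivalently, it has a *perfect elimination ordering*, that is, a labelling in which the higher neighbours of each vertex form a clique [13].

**Theorem 7.** *(i) If $G$ has vertex-disjoint induced cycles of lengths $\ell_1,\dots,\ell_t\ge4$, then $\mu(G)\ge\prod_i(\ell_i/3)$.*

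*(ii) If $G$ has no vertex of degree one, then $\mu(G)=1$ if and only if $G$ is chordal.*

**Proof.** (i) Remove one vertex from each cycle, take the remaining paths as clusters, and make every other vertex a singleton. This gives $\prod_i\ell_i$ connected partitions. Fix a labelling. By Lemma 6(ii), in a compatible partition the lowest vertex of each cycle is either removed or an end of its path. So at most $3^t$ of these partitions are compatible, and Lemma 6(i) gives the bound.

(ii) If $G$ is not chordal, then $\mu(G)>1$ by (i). Otherwise, take a perfect elimination ordering and any connected partition. Inside a cluster, a shortest path from any vertex to the highest vertex is induced, so it has no interior local minimum. It ends at its maximum, so it is increasing. Thus every vertex but the highest has a higher neighbour in its cluster. The partition is therefore compatible, and Lemma 2 applies. ∎

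## 2. A Lower Bound for Morse Clustering

Theorem 7 already gives an exponential lower bound for square grids. In this section, we obtain a superexponential one from partitions into long induced paths. We first count such partitions, and then count the pairs of them that share a labelling.

### 2.1. Path systems

Let $G=G(n,p)$, the graph in which each pair of vertices is an edge independently with probability $p$. We assume that
$$\frac{(\log n)^3}{n}\le p\le\frac12 \tag{1}$$
and that $n$ is sufficiently large. *With high probability* means with probability tending to 1 as $n\to\infty$. Put
$$q=1-p,\qquad x=np^2,\qquad \kappa=\frac{\log(1+x)}{p}.$$
We use the elementary inequalities
$$\frac{x}{1+x}\le\log(1+x)\le\frac{x}{\sqrt{1+x}},\qquad 4^{-p}\le q\le e^{-p}. \tag{2}$$
We also use Chernoff's bounds [14]: a binomial variable with mean $M$ is below $M/2$ with probability at most $e^{-M/8}$, and above $2M$ with probability at most $e^{-M/3}$.

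By (2), $\kappa\le\sqrt n$. Moreover $\kappa\to\infty$, because $\kappa\ge np/2$ if $x\le1$, $\kappa\ge n^{1/4}\log2$ if $1\le x\le\sqrt n$, and $\kappa\ge\log n$ otherwise.

We will use $s$ paths of $k$ vertices each, covering $m$ vertices and leaving $u$ uncovered, where
$$k=\lfloor\kappa/8\rfloor,\qquad s=\left\lfloor\frac{n-n/\log n}{k}\right\rfloor,\qquad m=sk,\qquad u=n-m.$$
Then $n/\log n\le u\le2n/\log n$, so $k^u\le e^n$. Also $k^s\le2^{ks}\le2^n$. Hence
$$k^{u+s}\le(2e)^n. \tag{3}$$
Finally, put $B=q^{-k}$. By (2),
$$e^{pk}\le B\le e^{2pk}\le(1+x)^{1/4}. \tag{4}$$

**Definition 8.** An *array* is an $s\times k$ table of distinct vertices. It is a *path system* of $G$ if each row, in the given order, is an induced path. A path system defines a connected partition, whose clusters are its rows and the remaining single vertices. Two path systems *share a labelling* if their partitions are compatible with a common labelling.

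Let $X$ be the number of path systems. Let $Y$ be the number of ordered pairs of path systems, not necessarily distinct, that share a labelling. A given row is an induced path with probability
$$\omega=p^{k-1}q^{\binom{k-1}{2}},$$
so the expected number of path systems is
$$\Lambda=n(n-1)\cdots(n-m+1)\,\omega^s.$$

**Lemma 9.** *If $X>0$, then $\mu(G)\ge X^2/Y$.*

**Proof.** Using Lemma 6(i), sort the path systems into at most $\mu(G)$ classes, each compatible with one labelling. If the classes have sizes $X_i$, the Cauchy–Schwarz inequality gives $Y\ge\sum_iX_i^2\ge X^2/\mu(G)$. ∎

### 2.2. There are many path systems

**Lemma 10.** *With high probability, $X\ge2^{-n-1}\Lambda$.*

**Proof.** We build a path system at random, one row at a time. At the start of a row, let $U$ be the set of unused vertices and $N=|U|$. Choose $v_1\in U$ uniformly and put $W_1=U\setminus\{v_1\}$. For $j=1,\dots,k-1$, let $S_j$ be the set of neighbours of $v_j$ in $W_j$, choose $v_{j+1}\in S_j$ uniformly, and put $W_{j+1}=W_j\setminus S_j$. We abort if some $S_j$ is empty. No vertex of $W_j$ is adjacent to any of $v_1,\dots,v_{j-1}$, so each completed row is an induced path.

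Now reveal $G$ as the procedure runs. Finding $S_j$ only involves the pairs $\{v_j,w\}$ with $w\in W_j$. None of these has been examined before, since every pair examined earlier contains a vertex of an earlier row or one of $v_1,\dots,v_{j-1}$.

We may therefore generate the sets $S_j$ of a row as follows. Give each $w\in W_1$ an independent sequence of trials with success probability $p$, and put $w$ in $S_j$ if its first success is at trial $j$. This defines all the $S_j$ even if the row is aborted. Thus $|S_j|$ is binomial with mean
$$(N-1)pq^{j-1}\ \ge\ \frac{up}{B}\ \ge\ \frac{(np)^{3/4}}{\log n}\ \ge\ (\log n)^{5/4}.$$
Here we used (1), (4) and $1+x\le np$.

Call a run *good* if, in every row, each $|S_j|$ is at least half its mean. A good run is not aborted. There are fewer than $n$ sets $S_j$ in total, so by Chernoff's bound the run is good with probability $1-o(1)$. By Markov's inequality, with high probability $G$ has the property that a run on $G$ is good with probability at least $1/2$.

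Fix such a graph. A completed run on it is determined by the path system it produces. Each good run has probability at most
$$\prod_{\text{rows}}\frac1N\prod_{j=1}^{k-1}\frac{2}{(N-1)pq^{j-1}}=\prod_{\text{rows}}\frac{2^{k-1}}{N(N-1)^{k-1}\omega}\le\frac{2^n}{\Lambda}.$$
So there are at least $2^{-n-1}\Lambda$ good runs, and at least as many path systems. ∎

### 2.3. Few path systems share a labelling

We cannot afford to sum over all $n!$ labellings. Instead, we round each labelling to $k$ levels. A given path system allows only exponentially many roundings, and each rounding still severely restricts a second path system.

**Lemma 11.** $\mathbb E\,Y\le\Lambda^2\,(10^5/k)^n$.

**Proof.** A *layering* is a map $\lambda\colon V\to\{1,\dots,k\}$ that takes each value at most $2n/k$ times. A row $(v_1,\dots,v_k)$ is *$\lambda$-smooth* if
$$\sum_{j=2}^k|\lambda(v_j)-\lambda(v_{j-1})|\le2k.$$
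An array is $\lambda$-smooth if all its rows are.

Suppose that two path systems share a labelling. Cutting the labelling into $k$ consecutive blocks of size at most $\lceil n/k\rceil$ gives a layering $\lambda$. By Lemma 6(ii), both systems are $\lambda$-smooth. Writing $A$ also for the event that the array $A$ is a path system, we obtain
$$\mathbb E\,Y\le\sum_A\Pr(A)\sum_{\substack{\lambda:\\ A\text{ is }\lambda\text{-smooth}}}\ \ \sum_{A'\ \lambda\text{-smooth}}\Pr(A'\mid A). \tag{5}$$

(**Counting layerings**) Fix $A$. Since $\sum_{z\in\mathbb Z}2^{-|z|}=3$, the number of integer sequences $(z_2,\dots,z_k)$ with $\sum_j|z_j|\le2k$ is at most
$$\sum_{z\in\mathbb Z^{k-1}}2^{\,2k-\sum_j|z_j|}=4^k3^{k-1}\le12^k.$$
A layering is determined by its increments along the rows, its values at the $s$ first vertices, and its values at the $u$ uncovered vertices. By (3), the number of layerings for which $A$ is smooth is at most
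$$k^{u+s}12^n\le(24e)^n. \tag{6}$$

(**Counting second systems**) Fix $A$ and $\lambda$. Conditioning on $A$ only affects pairs of vertices that lie in a common row of $A$. Different rows of $A'$ involve disjoint sets of pairs, so they remain independent. Hence the innermost sum in (5) is at most $Z^s$, where
$$Z=\sum_{R}\Pr(R\text{ is an induced path}\mid A),$$
and $R=(v_1,\dots,v_k)$ runs over the $\lambda$-smooth sequences of distinct vertices.

For $j\ge2$, put $\theta_j=1$ if $v_{j-1}$ and $v_j$ are next to each other in a row of $A$, and $\theta_j=p$ otherwise. Let $c_j$ be the number of indices $i<j$ such that $v_i$ and $v_j$ lie in a common row of $A$.

Given $A$, the edge $v_{j-1}v_j$ is present with probability at most $\theta_j$. The $j-2$ pairs $v_iv_j$ with $i\le j-2$ must be non-edges, and at most $c_j$ of them are affected by the conditioning. So $R$ is an induced path with conditional probability at most $\prod_{j=2}^k\theta_jq^{\,j-2-c_j}$. Using smoothness, we get
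$$Z\le4^kq^{\binom{k-1}{2}}\sum_{v_1,\dots,v_k}\ \prod_{j=2}^k\theta_j\,q^{-c_j}\,2^{-|\lambda(v_j)-\lambda(v_{j-1})|}, \tag{7}$$
where the sum now runs over all sequences of distinct vertices.

The $j$-th factor depends only on $v_1,\dots,v_j$. We fix $v_1,\dots,v_{j-1}$ and sum this factor over $v_j$. Note that $q^{-c_j}\le B$ always. There are three cases.

1. At most two vertices have $\theta_j=1$. They contribute at most $2B$.
2. Suppose $\theta_j=p$ and $c_j>1/p$. At most $pk$ rows of $A$ contain more than $1/p$ of the earlier vertices, so there are at most $pk^2$ such choices. They contribute at most $(pk)^2B$.
3. Suppose $\theta_j=p$ and $c_j\le1/p$. Then $q^{-c_j}\le4$ by (2). Each value of $\lambda$ is taken at most $2n/k$ times, so these choices contribute at most $4p\cdot3\cdot2n/k=24np/k$.

By (4) and (2), the first two cases together contribute at most
$$\bigl(2+(pk)^2\bigr)B\le2e^{pk}B\le2\sqrt{1+x}\le\frac{2x}{\log(1+x)}=\frac{2np}{\kappa}\le\frac{np}{k}.$$
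The sum over $v_j$ is thus at most $25np/k$, whatever the earlier vertices are. Summing in (7) over $v_k,v_{k-1},\dots,v_1$ in turn gives
$$Z\le4^kq^{\binom{k-1}{2}}\,n\left(\frac{25np}{k}\right)^{k-1}\le\frac{100^k\,n^k\,\omega}{k^{k-1}}.$$
Now $n^m\omega^s/\Lambda\le n^n/n!\le e^n$, and $s(k-1)=n-(u+s)$. Therefore, by (3),
$$Z^s\le(100e)^n\,k^{u+s-n}\Lambda\le\left(\frac{200e^2}{k}\right)^n\Lambda. \tag{8}$$
Substituting (6) and (8) into (5) proves the lemma, because $\sum_A\Pr(A)=\Lambda$ and $4800e^3<10^5$. ∎

### 2.4. The lower bound

**Theorem 12** (A Lower Bound for Morse Clustering). *Let $p$ satisfy (1). With high probability,*
$$\mu(G(n,p))\ \ge\ \frac{X^2}{Y}\ \ge\ \left(10^{-7}\,\frac{\log(1+np^2)}{p}\right)^n.$$

**Proof.** By Markov's inequality, $Y\le n\,\mathbb E\,Y$ with high probability. Lemmas 9, 10 and 11 then give
$$\mu(G)\ge\frac{X^2}{Y}\ge\frac1{4n}\left(\frac{k}{4\cdot10^5}\right)^n.$$
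For large $n$ we have $k\ge\kappa/9$, and the right-hand side is at least $(10^{-7}\kappa)^n$. ∎

**Remark 13.** Merging a bounded number of basins does not avoid the bound. Suppose each output cluster may be a union of up to $\rho$ Morse clusters. The labels along a row then have at most $\rho$ local maxima, so the proof applies with $2\rho k$ in place of $2k$ in the definition of smoothness. The two factors $4^k$ become $4^{\rho k}$, and at least $(10^{-7}16^{1-\rho}\kappa)^n$ vertex preorders are still needed.

## 3. Optimality of the Lower Bound

In this section, we show that Theorem 12 is sharp up to the constant in its base, and that random graphs with $p=n^{-1/2}$ are essentially the worst case. Both upper bounds come from counting depth functions (Example 1).

### 3.1. An upper bound for random graphs

**Theorem 14.** *Let $p$ satisfy (1). With high probability,*
$$\mu(G(n,p))\le\left(4\,\frac{\log(1+np^2)}{p}\right)^n.$$

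**Proof.** Put $K=\lceil2\kappa\rceil+2$. Let $h$ be a depth function of a connected partition, with a choice of parents. Let $T$ be the rooted forest, possibly empty, formed by the vertices of depth at least $K$ and all their ancestors. Write $S$ for its vertex set. Then:

(a) every vertex of $T$ of depth less than $K$ has a child in $T$;

(b) each vertex of $T$ other than a root is adjacent in $G$ to its parent, and to no other ancestor.

Property (b) holds because adjacent vertices of one cluster differ in depth by at most one.

Consider any fixed rooted forest on a set $S\subseteq V$ that satisfies (a). The numbers of its vertices at depths $0,1,\dots,K$ are non-decreasing, so its total depth is at least $|S|K/2$. Property (b) therefore prescribes at least $|S|(K/2-1)\ge\kappa|S|$ non-edges. By (2), $q^\kappa\le1/(1+x)$. So a forest with $a$ edges satisfies (b) with probability at most $p^a(1+x)^{-|S|}$.

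Each vertex of a rooted forest either is a root or has one of fewer than $n$ possible parents. Hence the expected number of rooted forests on $S$ satisfying (a) and (b) is at most
$$\left(\frac{1+np}{1+x}\right)^{|S|}\le(1+\kappa)^{|S|},$$
again by (2).

The function $h$ is determined by $T$ and by its values outside $S$, which lie in $\{0,\dots,K-1\}$. Since $\mu(G)$ is at most the number of depth functions,
$$\mathbb E\,\mu(G)\le\sum_{S\subseteq V}(1+\kappa)^{|S|}K^{n-|S|}=(1+\kappa+K)^n\le(3\kappa+4)^n.$$
As $\kappa\to\infty$, Markov's inequality finishes the proof. ∎

Table 1 summarises the resulting orders of growth. The case $p=1/2$ shows that almost every graph needs $(\Theta(\log n))^n$ preorders, although the complete graph needs one.

| Edge probability | Order of $\mu(G(n,p))^{1/n}$ |
|---|---|
| $(\log n)^3/n\le p\le n^{-1/2}$ | $np$ |
| $p=n^{-1/2}$ | $\sqrt n$ |
| $n^{-1/2+\varepsilon}\le p\le1/2$, with $\varepsilon>0$ fixed | $(\log n)/p$ |
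| $p=1$ | $1$ |

*Table 1: The Morse covering number of a random graph (Theorems 7, 12 and 14).*

### 3.2. The worst case

**Theorem 15** (The Square-Root Law). *There is an absolute constant $c>0$ with the following property. For $n\ge1$ and $\Delta\ge2$, let $M(n,\Delta)$ be the largest value of $\mu(G)$ over connected graphs with $n$ vertices and maximum degree at most $\Delta$. Then*
$$\bigl(c\min\{\Delta,\sqrt n\}\bigr)^n\ \le\ M(n,\Delta)\ \le\ \bigl(\min\{\Delta,\sqrt{2n}\}+1\bigr)^n.$$

**Proof.** (**Upper bound**) A depth function is determined by its roots and parents, for which there are at most $(\Delta+1)^n$ choices.

For the other bound, assign to each connected vertex set $C$, once and for all, a root that is a centre of a spanning tree of $C$. All depths in $C$ are then at most $|C|/2$. Put $K=\lceil\sqrt{n/2}\,\rceil$, and call a cluster *large* if it has at least $2K$ vertices.

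A connected partition has at most $n/(2K)$ large clusters, which we number. For a vertex in a large cluster, record the number of that cluster. For any other vertex, record its depth, which lies in $\{0,\dots,K-1\}$. This record determines the large clusters, hence the depths inside them, and hence the whole depth function. It uses at most $K+n/(2K)\le\sqrt{2n}+1$ symbols per vertex.

(**Lower bound**) Apply Theorem 12 to $G(r,r^{-1/2})$, for which $\kappa=\sqrt r\log2$. With high probability this graph is connected [14], and by Chernoff's bound it has maximum degree at most $2\sqrt r$. So there is $r_0$ such that, for each $r\ge r_0$, some connected graph $H_r$ on $r$ vertices has maximum degree at most $2\sqrt r$ and satisfies
$$X(H_r)^2/Y(H_r)\ge(10^{-8}\sqrt r)^r.$$

Put $D=\min\{\Delta,\sqrt n\}$ and $b=\lfloor D/4\rfloor^2$. If $D<8$ or $b<r_0$, then $D$ is bounded by an absolute constant, and the claim is trivial once $c$ is small enough.

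Otherwise, since $b\le n$, we can write $n=r_1+\dots+r_t$ with $b\le r_i<2b$. Form $G$ from disjoint copies of $H_{r_1},\dots,H_{r_t}$ by joining consecutive copies with one edge each. This graph is connected, and its maximum degree is at most
$$2\sqrt{2b}+2\le D/\sqrt2+2\le\Delta.$$

Choosing a path system in each copy defines a connected partition of $G$, and there are $\prod_iX(H_{r_i})$ such choices. If two choices share a labelling of $G$, they share one in each copy. So at most $\prod_iY(H_{r_i})$ ordered pairs share a labelling. The argument of Lemma 9 gives
$$\mu(G)\ge\prod_i\frac{X(H_{r_i})^2}{Y(H_{r_i})}\ge(10^{-8}\sqrt b)^n\ge(10^{-8}D/8)^n. \qquad ∎$$

**Corollary 16.** *On connected graphs with $n\ge4$ vertices, the worst-case number of bits needed to specify the vertex preorder of a Morse algorithm satisfying Scale Invariance, Connected-Richness and Monotonic Consistency is $\frac12n\log_2n+O(n)$. For maximum degree at most $\Delta$, where $2\le\Delta\le\sqrt n$, it is $n\log_2\Delta+O(n)$.*

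**Proof.** Combine Theorems 5 and 15. ∎

A connected partition of a graph of maximum degree $\Delta$ can itself be specified with about $n\log_2(\Delta+1)$ bits, by listing parents. So for $\Delta\le\sqrt n$, the approach of [2], which chooses a new order for each partition, is optimal in the worst case up to $O(1)$ bits per vertex.

## 4. Conclusions

We have shown that the possibility theorem for Monotonic Consistency extends from Morse-Richness to Connected-Richness on all connected graphs but two. For Morse Clustering, this extension has a large cost. A fixed vertex order can work only on chordal graphs. In the worst case about $\sqrt{n!}$ preorders are needed, and on sparse random graphs the preorder carries nearly as much information as the output. The lower bounds use only that clusters are spanned by ascending trees, so they apply to any method that clusters by climbing a vertex score along the edges of a fixed graph.

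Our estimates determine $\log\mu$ up to an additive $O(n)$, but they do not determine the constant in the base. It would be interesting to know whether $\max_G\mu(G)^{1/n}/\sqrt n$ converges, and whether random graphs attain the limit.

## Appendix A. A Connected-Rich instance of Morse Clustering

In this appendix, we show that a small change to `SiR-Morse` makes it Connected-Rich when $G$ has minimum degree at least two. As Theorem 7 requires, the vertex order must depend on the distance.

Let $\delta(v)$ be the length of a shortest edge at $v$. Call $v$ *tied* if more than one edge at $v$ has this length. The algorithm `NN-Morse` uses the following preorders.

- Vertices with smaller $\delta$ are higher. For equal $\delta$, tied vertices are higher than untied ones. A fixed labelling decides the remaining comparisons.
- Shorter edges are higher.

Let $N(d)$ be the set of edges that are the unique shortest edge at one or both of their ends. Clustering by nearest-neighbour edges is a classical idea, and the consistency argument below adapts the one for `SiR-Morse` in [2].

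**Theorem 17.** *Let $G$ have minimum degree at least two. Then `NN-Morse` returns the connected components of $(V,N(d))$, so its output does not depend on the labelling. It satisfies Scale Invariance, Connected-Richness and Monotonic Consistency.*

**Proof.** Every flow edge lies in $N(d)$. Conversely, let $vw$ be the unique shortest edge at $v$, so that $\delta(w)\le\delta(v)$. If this inequality is strict, or $w$ is tied, then $v\prec w$ and $v$ flows to $w$. Otherwise $vw$ is also the unique shortest edge at $w$, and the lower end flows to the higher. So the flow edges are exactly those of $N(d)$.

(**Scale Invariance**) We have $N(\alpha d)=N(d)$ for all $\alpha>0$.

(**Connected-Richness**) Given a connected partition, choose a rooted spanning tree of each cluster, and take the distance from the proof of Lemma 2. Every parent edge lies in $N(d)$. The shortest edges at a root with children are tree edges, and a root without children is tied. Hence $N(d)$ is the union of the chosen trees.

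(**Monotonic Consistency**) Let $\mathcal P$ be the output for $d$, and let $d'$ be a $\mathcal P$-monotonic transformation of $d$ by $\eta$. Each edge of $N(d)$ is inner. It remains the unique shortest edge at the same end, since $\eta^{-1}$ is strictly increasing, inner edges do not grow, and outer edges do not shrink. Thus $N(d)\subseteq N(d')$.

Suppose that an outer edge $e$ is the unique $d'$-shortest edge at $v$, and let $f$ be any other edge at $v$. If $f$ is outer, then $d(e)<d(f)$ because $\eta$ is increasing. If $f$ is inner, then $d(e)\le d'(e)<d'(f)\le d(f)$. Hence $e\in N(d)$, which is impossible for an outer edge. So $N(d')$ contains $N(d)$ and consists of inner edges, and its components are the clusters of $\mathcal P$. ∎
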